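# Exact Noisy Gradient Updates for a Very Large Softmax in Time Independent of its Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that predicts one of $D$ classes from $d$ hidden units spends $O(Dd)$ operations per example in its output layer, because the softmax gradient changes every output weight. Exact updates at a cost independent of $D$ are known for the *spherical* losses, a family that excludes the softmax. We obtain such updates for the softmax itself when it is trained by noisy gradient descent, which adds independent Gaussian noise to each update. Our online algorithm produces weights and backpropagated gradients with *exactly* the joint distribution of full-softmax training. It never computes the output vector or its normalizing constant. For logits in $[-B,B]$, its expected cost per example is $\tilde O(e^{8B}d^2/\delta)$, where $\delta$ measures the noise level. The added noise can be an arbitrarily small fixed fraction of the noise that stochastic gradient descent already has. For logits as large as $O(\log D)$, and with slightly more noise, we reach any total variation accuracy at a cost polynomially smaller than $D$. Under the Strong Exponential Time Hypothesis, this range of logits cannot be extended.

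## 1 Introduction

Language models, recommender systems and other classifiers over very large label sets have a sparse target but a dense gradient. Only one of $D$ classes is correct, yet the softmax gives each class some probability, so each of the $D$ output embeddings moves at every step. This cost has burdened neural language models since their introduction [1]. The known remedies are of two kinds:

- *Changing the update.* Sampling and selection methods visit a few rows of the output matrix, chosen at random or by inner product search [2, 3, 4, 5]. Even when their gradients are unbiased, the weights follow a different process from the one defined by the full gradient.
- *Changing the loss.* Hierarchical softmax [6] replaces the output layer by a tree. Vincent, de Brébisson and Bouthillier [7, 8] keep a flat layer and perform its exact update implicitly, in $O(d^2)$ operations. Their loss may depend only on the target outputs and on the sum and squared norm of the output vector. They asked what is lost by giving up the softmax, and later experiments found spherical likelihoods to be worse when there are many classes [9].

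Here we keep both the softmax and its full gradient. We consider training with added Gaussian noise, the basic step of Langevin dynamics [10] and of private learning [11]. At first sight noise makes matters worse, since it brings $Dd$ new random numbers per step. We show that the dense part of the gradient can be hidden inside it. As in [7], the weight matrix is represented implicitly, and the result is the same as that of the naive algorithm. For a randomized update, "the same" means equal in distribution. We make no claim about noise-free training.

Several of our tools are known. Lemma 1 uses the Poisson rejection test of exact diffusion sampling [12], in the form applied to stochastic gradients by Chen, Chewi, Daskalakis and Rakhlin [13]; see also [14]. The coin in Section 3.2 is a Bernoulli race [15]. Deferred noise has been used for sparse *input* embeddings [16], and on-demand generation of large random objects is studied in [17]. Exploring dependencies backwards in time is familiar from perfect simulation [18]. Exact samplers for multivariate diffusions [19, 20] return the whole state vector, which we cannot afford.

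The new ingredient is a causal multiscale representation, related to Lévy's construction of Brownian motion. It gives exact access to one row at one time, although all $D$ rows interact at every step.

## 2 The problem

### 2.1 Problem definition and setup

**Mathematical notation:** The rows of the $D\times d$ output matrix $W$ are $w_1,\dots,w_D$. Norms are Euclidean. Training lasts $T\ge2$ steps, and $\tilde O$ hides a factor $O(\log^2T)$ and nothing that depends on $D$. Real arithmetic, elementary functions, and uniform or Gaussian draws have unit cost.

**Network architecture:** The lower layers produce $h\in\mathbb R^d$ with $\|h\|\le1$. The class probabilities are

$$p_j=\frac{\nu_je^{o_j}}{\sum_i\nu_ie^{o_i}},\qquad o_j=s(w_j,h),\qquad s(w,h)=\mathrm{clip}_{[-B,B]}\big(\Pi_R(w)^Th\big).$$

Here $\nu$ is a fixed positive probability vector, such as the uniform distribution or the class frequencies. The map $\Pi_R$ projects onto the ball of radius $R$. Section 3 uses only the bounds

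$$|s|\le B,\qquad\|\nabla_ws\|\le1,\qquad\|\nabla_hs\|\le R.\tag{1}$$

Where $s$ is not differentiable, we fix any convention that respects (1).

Until a row norm reaches $R$ or a logit reaches $\pm B$, this is the ordinary linear layer $o=Wh$. An exact simulation of our layer therefore also simulates the unclipped layer. The total variation error is at most the probability that the unclipped run reaches one of these bounds.

**Training procedure:** At step $t=0,\dots,T-1$, the layer receives $h_t$ and a label $c_t$. It takes a noisy gradient step on $-\log p_{c_t}$ and returns a noisy gradient for backpropagation:

$$w_j(t+1)=w_j(t)+\eta\big(\mathbf 1[j=c_t]-p_j(t)\big)\nabla_ws(w_j(t),h_t)+\sigma_j\xi_j(t),\tag{2}$$

$$g_t=\sum_jp_j(t)\nabla_hs(w_j(t),h_t)-\nabla_hs(w_{c_t}(t),h_t)+\sigma_0\zeta(t).\tag{3}$$

The $\xi_j(t)$ and $\zeta(t)$ are independent standard Gaussian vectors, and $\eta,\sigma_0,\dots,\sigma_D$ are positive. The next input may depend arbitrarily on everything returned so far and on independent external randomness.

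The noise in (3) is already present if the lower layers also use noisy gradient descent. Let their noise level be $\sigma'$, and let $\mathcal J$ be the Jacobian of $h$ with respect to their parameters. Suppose $\eta\sigma_0\|\mathcal J\|\le\sigma'$. Adding independent Gaussian noise of covariance $\sigma'^2\mathbf I-\eta^2\sigma_0^2\mathcal J^T\mathcal J$ to $-\eta\mathcal J^Tg_t$ gives exactly their usual noisy update.

**Exact simulation:** A *read* is a request for a row $w_j(u)$ at the current or an earlier time. A simulation must return $g_t$ before seeing the next input, and must answer reads. It is *exact* if everything it returns has the joint distribution defined by (2) and (3).

### 2.2 The easy part: the target and the noise

The target term in (2) changes one row, so we can keep its running sums for each row.

A Gaussian random walk is also cheap, because it can be drawn on demand. Given the values drawn so far, its value at a new time has an explicit Gaussian law. This law depends only on the nearest known values on either side. With a search tree, each access costs $O(d+\log T)$.

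### 2.3 The hard part: the dense term

The term $-\eta p_j\nabla_ws$ affects every row. It is nonlinear in $w_j$, and it depends on all other rows through the normalizing constant. It therefore cannot be absorbed into a common $d\times d$ factor as in [7].

We also want the noise to be small. If class $j$ has frequency $\nu_j$ and $\|\nabla_ws\|=1$, the random target term in row $j$ has mean squared norm $\eta^2\nu_j$. The natural scale is thus

$$\sigma_j^2\ge\delta\eta^2\nu_j\quad(1\le j\le D),\qquad\sigma_0^2\ge\delta R^2,\qquad0<\delta\le1.\tag{4}$$

With equality and $\delta\ll1/d$, the noise added to a row is negligible next to the noise from its labels. For uniform $\nu$, condition (4) lets $\sigma_j$ shrink like $D^{-1/2}$. We seek a cost independent of $D$ even then.

## 3 A computationally efficient algorithm for the exact noisy update

### 3.1 Drawing a Gaussian whose mean is unknown

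**Lemma 1.** *Suppose we can draw independent samples of $X\in\mathbb R^d$, where $\|X\|\le M$ and the mean $\mu$ is unknown. Let $\tau>0$ and $a=M\sqrt d/\tau$. We can draw exactly from $N(\mu,\tau^2\mathbf I)$ using, in expectation, at most $12(a+a^2)$ samples and $O(d(1+a^2))$ further operations.*

When $a$ is small, the procedure usually takes no sample at all.

*Proof.* Rescale so that $\tau=1$, and first suppose $a\le1$. Repeat the following round until it accepts.

1. Draw $z\sim N(0,\frac{2d}{2d-1}\mathbf I)$.
2. Continue with probability $\exp(M\|z\|-\|z\|^2/(4d)-1)$, and otherwise reject.
3. Draw $n\sim\mathrm{Poisson}(2M\|z\|)$ and samples $X_1,\dots,X_n$. Accept $z$ with probability $\prod_{i\le n}\frac12\big(1+\frac{z^TX_i}{M\|z\|}\big)$.

The number in step 2 is at most 1, since $M\|z\|\le\|z\|^2/(4d)+dM^2$. By the Poisson generating function, step 3 accepts with probability $e^{z^T\mu-M\|z\|}$ given $z$.

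Let $\varphi$ be the standard Gaussian density. A round accepts $z$ with density

$$\big(1-\tfrac1{2d}\big)^{d/2}e^{-1}\varphi(z)e^{z^T\mu}.$$

This is proportional to the density of $N(\mu,\mathbf I)$, and its mass is at least $2^{-1/2}e^{-1}>1/4$. A round uses at most $2M\,\mathbb E\|z\|\le2\sqrt2a$ samples on average. The expected total is therefore at most $12a$.

If $a>1$, average $k=\lceil a^2\rceil$ independent draws from $N(\mu,k\mathbf I)$. This takes at most $12a\sqrt k\le12(a+a^2)$ samples on average. In both cases each round and each sample costs $O(d)$ operations. ∎

### 3.2 Sampling the dense term without the normalizing constant

Put $\kappa=e^{2B}$, $f_i=e^{o_i-B}\in[1/\kappa,1]$ and $Z=\sum_i\nu_if_i$. Repeatedly draw $J\sim\nu$ and a uniform $U\in[0,1]$, and read row $J$, until $U\le f_J$. This takes $1/Z\le\kappa$ reads on average. The accepted pair satisfies

$$\Pr(J=j)=p_j,\qquad\Pr(U\le1/\kappa)=\frac1{\kappa Z}.$$

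The second identity holds because every trial with $U\le1/\kappa$ is accepted. Consequently,

$$-\eta\kappa\nu_jf_j\,\mathbf 1[U\le1/\kappa]\,\nabla_ws(w_j,h)\tag{5}$$

has mean $-\eta p_j\nabla_ws(w_j,h)$ and norm at most $G_j=\eta\kappa\nu_j$.

We could now apply Lemma 1 to every row at every step. For uniform $\nu$ and equality in (4), that would take about $\kappa\sqrt{dD/\delta}$ samples per step, which still grows with $D$.

To do better, we must cover many steps with one application. Over $m$ steps the dense term totals at most $mG_j$, while the noise has scale $\sigma_j\sqrt m$. So $m$ could be proportional to $1/\nu_j$. There are two obstacles. The dense term depends on the path within those $m$ steps, and the row may be read at any of them.

### 3.3 An implicit representation of $W$

We treat a general recursion, which we will use again in Appendix A:

$$w_j(t+1)=w_j(t)+k_j(t)+b_j(t)+\sigma_j\xi_j(t).\tag{6}$$

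It is driven by a *client*. At step $t$ the client reads rows, may draw random numbers, records some data, and declares the *kicks* $k_j(t)$. The *drift* $b_j(t)$ is a function of $W(t)$ and the data recorded up to step $t$. It is never computed. We assume only the following.

**(S)** *For every history, a sampler using fresh randomness returns a vector with mean $b_j(t)$ and norm at most $G_j$. It uses the recorded data and reads of rows at time $t$. It makes at least one read, makes at most $r$ reads in expectation, and does $O(d)$ work per read.*

Let $\lambda_j=r^2dG_j^2/\sigma_j^2$. We now fix a row and drop its index. Put $c_0=10^{-8}$. Let $L\ge0$ be the largest integer with $2^L\le\min(c_0/\lambda,2T)$, and take $L=0$ if there is none.

**Splitting the drift over time scales.** For $0\le\ell\le L$, divide the steps into consecutive *blocks* of length $m=2^\ell$. Write $e_I$ for the last step of block $I$, and define the ramp

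$$\rho_I(t)=\min\{1,\max\{0,(t-e_I)/m\}\}.$$

At the top level $L$, put $\phi_I=\rho_I$. At lower levels, put $\phi_I=\rho_I-\rho_{I'}$, where $I'$ is the block of length $2m$ containing $I$. We write $\dot\phi(t)=\phi(t+1)-\phi(t)$.

Since $e_{I'}\in\{e_I,e_I+m\}$, these functions have three properties:

1. $\phi_I(t)=0$ for $t\le e_I$.
2. $\dot\phi_I$ is supported in $[e_I,e_I+3m)$, and $0<\|\dot\phi_I\|^2\le3/(2m)$.
3. Below the top level, $\phi_I(t)=0$ for $t\ge e_I+3m$.

For any step $u$, the sum of $\phi_I(t)$ over the blocks containing $u$ telescopes to $\rho_{\{u\}}(t)=\mathbf 1[t>u]$. With $S_I=\sum_{u\in I}b(u)$, this gives

$$\sum_{u<t}b(u)=\sum_I\phi_I(t)S_I.\tag{7}$$

By property 1, only blocks that have already ended contribute. From now on we consider only blocks with $e_I<T$.

**Giving each block its own noise.** For each level $\ell$, take three independent Gaussian walks $\beta_{\ell,0},\beta_{\ell,1},\beta_{\ell,2}$ started at zero. Their increments have covariance $v_\ell\mathbf I$, where

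$$v_\ell=c\,\sigma^22^{-(L-\ell)/2},\qquad3\sum_{\ell=0}^Lv_\ell=\sigma^2.$$

The second equation defines $c$, and $c\ge1/11$. Walks of different rows are independent.

Assign the $i$-th block of level $\ell$ to the walk $\beta=\beta_{\ell,\,i\bmod3}$. By property 2, the functions $\dot\phi_I$ assigned to one walk have disjoint supports. The component of that walk along $\phi_I$ is

$$\hat Y_I=\frac{\sum_t\dot\phi_I(t)\dot\beta(t)}{\|\dot\phi_I\|^2}\sim N(0,\tau_I^2\mathbf I),\qquad\tau_I^2=\frac{v_\ell}{\|\dot\phi_I\|^2}.$$

Each ramp has constant slope on one interval, so $\hat Y_I$ is a linear combination of at most four values of $\beta$.

We replace this component by

$$Y_I\sim N(S_I,\tau_I^2\mathbf I).$$

To draw $Y_I$, apply Lemma 1 with $M=mG$. A sample is obtained by choosing $u\in I$ uniformly and multiplying a sample of $b(u)$ by $m$. Each block has its own source of randomness for this purpose, which we call its *seed*.

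Finally, we *define* the row by

$$w(t)=w(0)+\sum_{u<t}k(u)+\sum_{\ell,i}\beta_{\ell,i}(t)+\sum_I\phi_I(t)\,(Y_I-\hat Y_I).\tag{8}$$

This definition is not circular. Consider the *eager execution*, which draws all the walks at the outset. After the client finishes step $t$, it draws every $Y_I$ with $e_I=t$, for all rows and in a fixed order. These draws read only times up to $t$. By property 1, they complete the definition of $W(t+1)$.

**Lemma 2.** *The rows (8) satisfy (6) with independent standard Gaussian vectors $\xi_j(t)$. Suppose also that at each step the client generates a vector of fixed dimension that is standard Gaussian conditionally on everything drawn before that step. Then these vectors and all the $\xi_j(t)$ are mutually independent. They are also independent of any randomness the client drew at the outset.*

*Proof.* Put $N_I=Y_I-S_I$. When the eager execution draws $Y_I$, the vector $S_I$ is already determined. By Lemma 1, the law of $N_I$ given everything drawn earlier is $N(0,\tau_I^2\mathbf I)$, which does not depend on the history. Hence all the $N_I$ and the client's Gaussian vectors are mutually independent. They are also independent of everything drawn at the outset, including the *entire* walks.

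For each walk $\beta$, set

$$\tilde\beta=\beta+\sum_{I\text{ assigned to }\beta}\phi_I\,(N_I-\hat Y_I).$$

The increments of $\beta$ form an isotropic Gaussian vector. We have replaced its components along orthogonal directions by independent copies. Thus the $\tilde\beta$ have the same joint law as the $\beta$. They are independent of the client's Gaussian vectors and initial randomness.

Substituting (7) into (8) gives

$$w(t)=w(0)+\sum_{u<t}\big(k(u)+b(u)\big)+\sum_{\ell,i}\tilde\beta_{\ell,i}(t).$$

The last sum is a Gaussian walk with increments of covariance $\sigma^2\mathbf I$. Taking differences yields (6). ∎

### 3.4 Bookkeeping: evaluating only the blocks that are needed

The *lazy execution* draws $Y_I$ when a read first needs it, and then stores it. A read at time $t$ needs only blocks with $e_I<t$. Their samplers read strictly earlier times, so the recursion terminates. With the same walks and seeds, induction on time shows that the lazy and eager executions return the same values. The walks themselves are drawn on demand, as in Section 2.2.

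By properties 1 and 3, a read needs at most three blocks at each level below the top. The top blocks it needs form an initial segment, and all but the last have $\phi_I(t)=1$. We evaluate top blocks in order and store the prefix sums of $Y_I-\hat Y_I$. We store prefix sums of the kicks too.

Evaluating a block can trigger further reads, of the same row or of others. The next lemma shows that this cascade stays small.

**Lemma 3.** *Suppose the client makes $Q$ reads and $K$ nonzero kicks in expectation, chosen adaptively. The lazy execution makes $2Q+O(T\sum_j\lambda_j)$ reads in expectation. Apart from the client's own work, its expected time is $\tilde O\big(d(Q+K+T\sum_j\lambda_j)\big)$.*

*Proof.* For a block at level $\ell$, the parameter in Lemma 1 is $a_I=mG\sqrt d/\tau_I$. Property 2 gives $\tau_I^2\ge2mv_\ell/3$. Together with $c\ge1/11$, this yields

$$ra_I\le\sqrt{17\lambda2^L}\;2^{-(L-\ell)/4}.\tag{9}$$

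Given the history, the expected number of reads made directly by this block is at most $q_I=12r(a_I+a_I^2)$.

*Blocks below the top.* These exist only when $\lambda2^L\le c_0$, and then $a_I\le1$. The blocks below the top that one read needs satisfy

$$\sum_Iq_I\le3\cdot24\sqrt{17c_0}\sum_{i\ge0}2^{-i/4}<\frac12.\tag{10}$$

*Top blocks.* Suppose $\lambda\le c_0$. Then either $2^L>T$, and there is no complete top block, or $2^L>c_0/(2\lambda)$. So there are $O(\lambda T)$ top blocks, each with $a_I,q_I\le1$. If instead $\lambda>c_0$, there are $T$ top blocks, and (9) gives $1+a_I^2+q_I=O(\lambda)$. In both cases,

$$\sum_{I\text{ top}}(1+a_I^2+q_I)=O(\lambda T).\tag{11}$$

*The cascade.* Now let $I$ range over the blocks of all rows. Let $E_I$ be the event that the lazy execution evaluates $I$. Let $n_I$ be the number of reads that $I$ makes directly in the eager execution. The total number $\mathcal N$ of lazy reads satisfies

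$$\mathbb E\mathcal N=Q+\sum_I\mathbb E[\mathbf 1_{E_I}n_I].$$

This is finite, because it is at most $Q+\sum_Iq_I$.

Condition on all randomness except the seed of $I$. This determines $E_I$, since the seed is not touched before the evaluation of $I$ begins. It also determines all the history that $I$ can read. Hence $\mathbb E[\mathbf 1_{E_I}n_I]\le\Pr(E_I)q_I$.

Every evaluated block below the top is needed by some read. By (10), the sum of $\mathbf 1_{E_I}q_I$ over these blocks is at most $\mathcal N/2$. With (11), we obtain

$$\mathbb E\mathcal N\le Q+O\Big(T\sum_j\lambda_j\Big)+\frac12\mathbb E\mathcal N,$$

which is the bound on reads.

Each read involves $O(\log T)$ walk values and blocks below the top. Each of these costs $O(d+\log T)$ in expectation, apart from the reads already counted. Equation (11) bounds the remaining work on top blocks. Each kick costs $O(d+\log T)$. ∎

### 3.5 Putting it all together: the algorithm and its cost

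We initialize by storing $W(0)$ and an alias table for sampling from $\nu$. The drift sampler is (5), so (S) holds with $G_j=\eta\kappa\nu_j$ and $r=\kappa+1$. The client is the following algorithm.

**Algorithm 1: one training step**

| Step | Operation | Expected reads per example |
|---|---|---|
| 1 | Record $h_t$ and read $w_{c_t}(t)$. | $1$ |
| 2 | Apply Lemma 1 with $\tau=\sigma_0$ to samples $\nabla_hs(w_J(t),h_t)$, with $J$ drawn as in Section 3.2. | $O(\kappa+\kappa dR^2/\sigma_0^2)$ |
| 3 | Subtract $\nabla_hs(w_{c_t}(t),h_t)$ and return the result as $g_t$. | $0$ |
| 4 | Declare the kick $k_{c_t}(t)=\eta\nabla_ws(w_{c_t}(t),h_t)$. | $0$ |

No step updates the other $D-1$ rows. Their updates are implicit in (8).

**Theorem 1.** *Algorithm 1 is an exact simulation of noisy full-softmax training (2)–(3), for every initial matrix and every adaptive sequence of inputs. After $O(Dd)$ initialization, its expected amortized time per example is*

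$$\tilde O\Big(\kappa d+\frac{\kappa d^2R^2}{\sigma_0^2}+\kappa^4d^2\eta^2\sum_{j=1}^D\frac{\nu_j^2}{\sigma_j^2}\Big),\qquad\kappa=e^{2B}.$$

*Under (4) this is $\tilde O(e^{8B}d^2/\delta)$, independent of $D$. Each additional read adds $\tilde O(d)$ to the bound on the total time.*

*Proof.* By Lemma 1, step 2 makes (3) hold with a vector $\zeta(t)$ that is standard Gaussian given the past. Regard the external randomness as drawn by the client at the outset. By Lemma 2, equation (2) holds, and the $\xi_j(t)$ and $\zeta(t)$ have the required joint law and are independent of that randomness. The whole run is a fixed function of these variables, so it has the required distribution.

For the cost, apply Lemma 3 with $K\le T$, with the reads listed in the table, and with $\lambda_j\le4\kappa^4d\eta^2\nu_j^2/\sigma_j^2$. Under (4), we have $\eta^2\sum_j\nu_j^2/\sigma_j^2\le1/\delta$ and $R^2/\sigma_0^2\le1/\delta$. ∎

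Any statement about the distribution of the naive run therefore applies unchanged to Algorithm 1. No error accumulates over time, and the lower layers need not be convex or stable.

The cost is polynomial in $\kappa$, which bounds the ratio $p_j/\nu_j$. The spherical softmax $o_j^2/\|o\|^2$ also pays polynomially for such a ratio. Its $j$-th probability is at most the $j$-th leverage score of $W$, and these scores sum to at most $d$.

### 3.6 Extension to minibatches and to other losses

Suppose each update sums the gradients of $m$ examples. The drift sampler chooses one example uniformly and multiplies (5) by $m$. The noise from the labels is now $m$ times larger, so the first condition in (4) becomes $\sigma_j^2\ge\delta m\eta^2\nu_j$. Then $\sum_j\lambda_j=O(m\kappa^4d/\delta)$, and the cost per example is unchanged.

The factor $\kappa$ disappears for losses without normalization. Let $\mathcal K$ be the set of target classes, and consider

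$$\psi_0(o_{\mathcal K})+\sum_j\nu_j\psi(o_j),\qquad|\psi'|\le1.$$

This covers one-versus-all logistic and hinge losses with the negative classes averaged. The first term gives $|\mathcal K|$ explicit kicks. The drift $-\eta\nu_j\psi'(o_j)\nabla_ws$ takes one read, so (S) holds with $r=1$ and $G_j=\eta\nu_j$. For the backpropagated gradient we sample $\psi'(o_J)\nabla_hs(w_J,h)$ with $J\sim\nu$.

Under (4), the proof of Theorem 1 gives an exact simulation in time $\tilde O(|\mathcal K|d+d^2/\delta)$ per example, plus one evaluation of $\nabla\psi_0$. This bound depends on neither $D$ nor $B$.

## 4 Large logits

Theorem 1 has dependence $D^{o(1)}$ whenever $B=o(\log D)$. With uniform $\nu$, however, a softmax needs logits of order $\log D$ to put most of its mass on one class. We can cover this range as well.

The idea is to keep a shortlist of high-scoring rows, as selection methods do [4], and to hide the gradient of all the other rows in the noise. The only error comes from a small probability that the shortlist misses a row.

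**Theorem 2.** *For every $A\ge1$ and $0<\epsilon<1/4$ there is a $\gamma>0$ with the following property. Let $\nu$ be uniform, $B=R=A\ln D$, $\eta\le1$ and $\sigma_1=\dots=\sigma_D=\sigma$. Suppose that*

$$\eta D^{\epsilon-1/2}\le\sigma\le D^{-\epsilon},\qquad\sigma_0\ge D^{\epsilon-1/2}.$$

*For every $0<\alpha<1$, the whole run (2)–(3) can be simulated online within total variation distance $\alpha$. Initialization takes time $DP$, and the expected amortized time per example is $D^{1-\gamma}P$. Here $P$ is a polynomial in $d$ and $\log(DT/\alpha)$, with coefficients depending on $A$ and $\epsilon$.*

The saving cannot be uniform in $A$.

**Proposition 3.** *Assume the Strong Exponential Time Hypothesis for randomized algorithms. For every $\gamma>0$ there is an $A$ for which no word-RAM algorithm meets the bounds of Theorem 2 with $\epsilon=1/8$ and $\alpha=1/10$. This holds even if each returned vector may have an additional error of norm 1.*

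The proofs are in Appendices A and B.

## 5 Conclusion and future work

With Gaussian noise in the update, exact training at a cost independent of the number of classes is available for the softmax with bounded logits. Dependence on $D$ remains polynomially sublinear for logits of size $O(\log D)$. Under a standard hypothesis, this cannot hold for larger logits.

These are complexity results. We have not run experiments, our constants are large, and the memory used grows with the length of training. The main practical questions are how far the power of $\kappa$ can be lowered and whether old blocks can be discarded. We also leave open the extension to weight decay, momentum, adaptive step sizes and per-example gradient clipping.

# Appendix

## A Detailed proof of Theorem 2

In this appendix we set

$$\chi=\epsilon/6,\qquad\kappa=D^{3\chi}=D^{\epsilon/2},\qquad\gamma=\tfrac12\Big(\frac{\chi}{8\pi A}\Big)^2.$$

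We may assume that $D$ is large in terms of $A$ and $\epsilon$, since otherwise the naive algorithm suffices. The polynomial $P$ may change from line to line.

For a nonempty set $H$ of rows, write $Z_H=\sum_{j\in H}e^{o_j}$. Call $H$ a *valid shortlist* if $e^{o_j}\le\kappa Z_H/D$ for every $j\notin H$.

### A.1 Valid shortlists give an exact simulation

Given a shortlist $H=H_t$, the client reads its rows and records $H$ and $Z_H$. Define $F_j=e^{o_j}$ on $H$, and $F_j=\min(e^{o_j},\kappa Z_H/D)$ elsewhere. Put $\bar p_j=F_j/\sum_iF_i$. If $H$ is valid, then $\bar p=p$.

**Sampling from $\bar p$.** Repeat the following round until it returns an index $J$.

- With probability $1/(1+\kappa)$, return an element of $H$ drawn proportionally to $F_j$.
- Otherwise read a uniformly random row $j$. If $j\notin H$, return it with probability $DF_j/(\kappa Z_H)$.

A round returns any given $j$ with probability $F_j/((1+\kappa)Z_H)$. So $J\sim\bar p$, and the expected number of rounds is at most $1+\kappa$. In particular, $\Pr(J\in H)=Z_H/\sum_iF_i$.

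**Rows outside the shortlist.** Write $w_j=x_j+\beta'_j$, where the $\beta'_j$ are independent *reserve* walks with increments of covariance $\frac12\sigma^2\mathbf I$. In the eager execution, the client draws and records their increments step by step. In the lazy execution they are drawn on demand.

We represent $x_j$ by (8), with noise variance $\sigma^2/2$. Its drift is zero if $j\in H$. Otherwise the drift is $-\eta\bar p_j\nabla_ws$, with sampler

$$-\eta\,(F_j/Z_H)\,\mathbf 1[J\in H]\,\nabla_ws(w_j,h).$$

Thus (S) holds with $G_j=\eta\kappa/D$ and $r=\kappa+2$, up to logarithmic lookup costs absorbed in $P$. It follows that

$$\sum_j\lambda_j=O\big(\kappa^4d\eta^2/(D\sigma^2)\big)=O(d).$$

**Rows in the shortlist.** Stack the vectors $(F_j/Z_H)\nabla_ws(w_j,h)$ for $j\in H$ into a known vector $V$. It satisfies $\|V\|\le1$. The dense term on these rows is $-\eta\Pr(J\in H)V$, so only one scalar is unknown.

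If $V=0$, nothing is needed. Otherwise let $\bar V=V/\|V\|$, and use Lemma 1 in dimension one to draw

$$y\sim N\big(-\eta\|V\|\Pr(J\in H),\ \sigma^2/2\big).$$

Let $\Xi$ stack the current increments of the reserve walks on $H$. The client declares the kick $(y-\bar V^T\Xi)\bar V$. This kick plus $\Xi$ equals the dense term plus isotropic Gaussian noise of variance $\sigma^2/2$.

The target kick and $g_t$ are handled as in Algorithm 1, using $J\sim\bar p$.

**Exactness and cost.** Consider the noise just produced on $H$, the reserve increments outside $H$, and $\zeta(t)$. After rescaling, they form a standard Gaussian vector of fixed dimension, conditionally on the past and on $H$. Lemma 2 therefore applies. The two halves of the noise add up to variance $\sigma^2$, and the simulation is exact if the shortlists are always valid.

The client's two applications of Lemma 1 use

$$O\big(\kappa(1+\eta^2/\sigma^2+dR^2/\sigma_0^2)\big)\le D^{1-\epsilon}P$$

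rounds per step in expectation. By Lemma 3, the total expected time is $P\sum_t(D^{1-\epsilon}+\mathbb E|H_t|)$, plus the cost of finding the shortlists. This bound holds whether or not they are valid.

### A.2 Finding the shortlists

**A threshold.** At step $t$, read a uniformly random set $\mathcal S_t$ of $\lceil D^{1-\chi}\rceil$ rows. Let $\theta_t$ be the $\lceil D^{1-2\chi}\rceil$-th largest of their logits. If $H\supseteq\mathcal S_t$, then $Z_H\ge D^{1-2\chi}e^{\theta_t}$. Such an $H$ is valid as soon as it contains every row with

$$o_j>\theta_t+\chi\ln D.\tag{12}$$

**Hash tables.** We use random hyperplanes [21] with an embedding as in [22]. Map $w$ and $h$ to the unit vectors

$$\Big(\tfrac{\Pi_R(w)}{2R},\ \sqrt{1-\tfrac{\|\Pi_R(w)\|^2}{4R^2}},\ 0\Big),\qquad\big(h,\ 0,\ \sqrt{1-\|h\|^2}\big).$$

A random hyperplane leaves them on the same side with probability $\Phi(s(w,h))$, where $\Phi(o)=1-\pi^{-1}\arccos(o/2R)$. On $[-2R,2R]$, the slope of $\Phi$ is at least $1/(2\pi R)$.

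Keep $\Lambda=\lceil\log_2(2D^2T^2/\alpha)\rceil$ independent tables. Each groups stored copies of the rows by their signs on $k=\lceil\frac12\log_2D\rceil$ hyperplanes. At step $t$, scan the at most $2\sqrt D$ buckets of each table. Report the rows of a bucket if it agrees with $h_t$ on at least a fraction $\Phi(\theta_t+\frac\chi2\ln D)$ of the signs. Let $H_t$ consist of $\mathcal S_t$ and the reported rows.

For fixed vectors and a fixed threshold, Hoeffding's inequality bounds the probability of each of the following events by $e^{-4k\gamma}\le D^{-2\gamma}$:

- a given table misses a copy whose logit is at least $\theta_t+\frac34\chi\ln D$;
- a given table reports a copy whose logit is at most $\theta_t+\frac14\chi\ln D$.

**Refreshing the copies.** Let $n=\max\{1,\lfloor D^\gamma/(12(d+\Lambda))\rfloor\}$. At the start of step $t$, read and rehash the rows with $j\equiv t\pmod n$. Do the same for the previous shortlist and target. Every copy is then fewer than $n$ steps old. Since it was made, its row has been neither shortlisted nor a target.

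### A.3 Error and running time

Consider an idealized run that also adds to $H_t$ every missed row satisfying (12). Its shortlists are always valid, so it is exact. Draw the hyperplanes and all the sets $\mathcal S_t$ at the outset. By Lemma 2, its weights and inputs are independent of these choices. The Hoeffding bounds therefore apply even though the inputs are adaptive.

Call this run *good* if both of the following hold for all $j$ and all $0\le u\le t<T$ with $t-u<n$:

1. The total noise added to row $j$ between times $u$ and $t$ has norm at most $1/2$.
2. If $s(w_j(u),h_t)\ge\theta_t+\frac34\chi\ln D$, some table would report the copy $w_j(u)$ at step $t$.

A standard Gaussian vector has norm above $\sqrt d+\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$. Moreover,

$$\sigma^2(n-1)(\sqrt d+\sqrt{2\Lambda})^2\le D^{\gamma-2\epsilon}/4\le1/4.$$

So condition 1 fails for a given $(j,u,t)$ with probability at most $e^{-\Lambda}$. Condition 2 fails with probability at most $D^{-2\gamma\Lambda}\le2^{-\Lambda}$. By a union bound, the run is good with probability at least $1-\alpha/D$.

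In a good run, each row is within $\frac12+n\eta\kappa/D\le1$ of its copy. The function $s$ is 1-Lipschitz in $w$, and $1\le\frac14\chi\ln D$. Hence every row satisfying (12) is reported. With the same random choices, the actual run coincides with the idealized one. This proves the total variation bound.

It remains to bound $\mathbb E|H_t|$. In the idealized run, break ties between logits by index. The row defining $\theta_t$ has expected rank

$$\lceil D^{1-2\chi}\rceil\,\frac{D+1}{|\mathcal S_t|+1}=O(D^{1-\chi})$$

among all rows. This bounds the expected number of rows with $o_j>\theta_t$.

In a good run, every other row has a copy with logit at most $\theta_t+\frac14\chi\ln D$. Take a union bound over the $n$ possible ages of the copy and the $\Lambda$ tables. These rows contribute at most $Dn\Lambda D^{-2\gamma}\le\Lambda D^{1-\gamma}$ in expectation. Runs that are not good contribute at most $D\cdot\alpha/D\le1$.

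Thus $\mathbb E|H_t|\le D^{1-\gamma}P$ in the actual run. Scanning and refreshing cost $(\sqrt D+D/n+|H_t|+|H_{t-1}|)P$ per step, with their reads charged through Lemma 3. Building the tables costs $DP$. Together with Section A.1, this proves the theorem. ∎

## B Proof of Proposition 3

The reduction follows the usual route from closest pairs to sums of exponentials [24]. We use Rubinstein's theorem [23, Theorem 4.1]. Under the hypothesis, for every $\gamma'>0$ there are $\epsilon',C>0$ with the following property. Given two sets of $D$ points in $\{0,1\}^d$, with $d\le C\log D$, approximating their minimum Hamming distance within a factor $1+\epsilon'$ requires time $\Omega(D^{2-\gamma'})$.

Take $\gamma'=\frac12\min(\gamma,\frac12)$. Choose a constant $\omega>0$ such that a Hamming ball of radius $\omega d$ has at most $\sqrt D$ points. Enumerating these balls takes time $D^{3/2+o(1)}$ and finds the minimum distance if it is at most $\omega d$. Otherwise it suffices to estimate that distance within $\epsilon'\omega d/3$.

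Encode the two sets as unit vectors $x_j,y_t\in\{\pm d^{-1/2}\}^d$. Their Hamming distances are $d(1-x_j^Ty_t)/2$. Run the supposed simulation with

$$T=D,\quad w_j(0)=\tfrac R2x_j,\quad h_t=y_t,\quad c_t=1,\quad\eta=\sigma=D^{-2},\quad\sigma_0=D^{-1/4}.$$

These parameters satisfy the conditions of Theorem 2 with $\epsilon=1/8$.

In the true run, with probability $1-o(1)$, every row moves by $o(1)$ in total and every $\sigma_0\zeta(t)$ has norm $o(1)$. No clipping occurs, and (3) gives

$$h_t^Tg_t+\tfrac R2x_1^Ty_t=\sum_jp_jo_j+o(1).$$

The sum on the right equals $\ln\sum_je^{o_j}$ minus the entropy of $p$. It therefore lies between $\max_jo_j-\ln D$ and $\max_jo_j$.

With probability at least $9/10-o(1)$, the simulated outputs thus give every $\max_jx_j^Ty_t$ within $(2\ln D+O(1))/R\le3/A$. They give the minimum distance within $3d/(2A)$, which suffices when $A\ge9/(2\epsilon'\omega)$. The total expected time is $D^{2-\gamma+o(1)}+D^{3/2+o(1)}$. Stopping at ten times this bound preserves success probability above $2/3$, and contradicts Rubinstein's theorem. ∎
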